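\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{\textbf{Blinding a Fusion Center in Real Time: The Critical Fraction of Independent Causal Byzantines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Bayesian detection with one-bit reports, Byzantines that do not know the hypothesis, and act independently on their own local decisions, can blind the fusion center (FC) once they form half of the network. We ask what happens when every node makes $T$ conditionally i.i.d.\ decisions about the same hypothesis and must report each one before making the next. The attack may use arbitrary memory and private randomness. For $T\ge2$, we show that the critical fraction stays at $1/2$ if and only if the local detection and false alarm probabilities satisfy $P_d+P_f=1$. Let $K_T$ be the number of Byzantines per honest node needed for blinding. We find $K_T$ and an optimal blinding attack in closed form for all windows up to an explicit length. This covers $T=2$ for every sensor, and every $T$ when $P_f=0$. The supremum of $K_T$ over one-bit sensors is the harmonic number $1+1/2+\dots+1/T$, so the critical fraction can be arbitrarily close to one. For all one-bit sensors and all windows, $K_T$ equals $\ln\min\{T,1/\sigma\}$ up to an additive term in $[-1,6]$, where $2\sigma=\min\{P_d+P_f,\,2-P_d-P_f\}$. If the same bits are sent as one packet, the critical fraction is always $1/2$.
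\end{abstract}

\section{Introduction}
In a parallel detection network, nodes send quantized observations to a fusion center (FC), which decides between two hypotheses~\cite{Varshney}. Captured nodes, called Byzantines, may falsify what they send. A basic measure of resilience is the critical fraction $\alpha_{blind}$: the smallest fraction of Byzantines that can make the received data independent of the hypothesis.

Marano, Matta and Tong~\cite{Marano} computed this fraction for Byzantines that know the true hypothesis. It never exceeds $1/2$, even with many observations per node. Rawat \emph{et al.}~\cite{Rawat} and Kailkhura, Han, Brahma and Varshney~\cite{KHBV,KHBV2} studied Byzantines that rely on their own one-bit decisions. For independent attackers and one report per node, they obtained $\alpha_{blind}=1/2$ for every sensor, attained by always flipping the decision.

The value $1/2$ recurs in later work on repeated reports. Abrardo \emph{et al.}~\cite{Abrardo} fuse a window of reports about a sequence of states, with symmetric local errors and memoryless flipping, and note that half of the nodes suffice for blinding. The error exponents in~\cite{Ren,Li} vanish when half of the sensors are captured. There, as in the recent network model of~\cite{Mallick}, the attacker may know the hypothesis. Tolerance of a Byzantine majority has been obtained against attackers that lack knowledge of the symbol distributions~\cite{Nadendla}, or whose fixed behavior the FC can learn~\cite{Vempaty}.

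We keep the attacker of~\cite{KHBV}, which knows all the distributions, and give it unlimited memory. We require only that reports leave the node as the decisions are made. An honest node meets this requirement at no cost. A Byzantine has to commit to its early reports before it knows which hypothesis it should argue against. This leads to three questions.
\begin{itemize}
\item Does half of the network still suffice to blind the FC?
\item If not, what is the best blinding attack, and what statistic defeats a smaller number of Byzantines?
\item How large can the critical fraction be, and which sensors make it large?
\end{itemize}

The closest work is~\cite{KHBV}, whose blinding result is the case $T=1$ of ours. There, blinding is one linear equation in two flipping probabilities. Here, a signed measure on the tree of report sequences must be cancelled by a causal map. Causal adversaries are well studied in channel coding~\cite{Langberg}, but we know of no earlier work on their effect on $\alpha_{blind}$. Theorem~\ref{th:exact} gives the exact answer for windows up to an explicit length. Theorem~\ref{th:harmonic} gives the exact supremum over one-bit sensors. Theorem~\ref{th:log} determines the critical ratio of Byzantines to honest nodes, up to an absolute additive constant, for every one-bit sensor and every window.

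\section{Distributed Detection in the Presence of Causal Byzantines}
A network of $N$ nodes tests $H_0$ against $H_1$, both of positive prior probability. Each node is Byzantine with probability $\alpha\in(0,1)$, independently of everything else. The hypothesis and the identities of the Byzantines are fixed during a window of $T$ time slots. The links are error-free. The FC knows which node sent each report, but not which nodes are Byzantine.

\subsection{Modus Operandi of the Nodes}
In slot $t$, a node makes a local decision $v_t\in\{0,1\}$. Under $H_h$, these decisions are i.i.d.\ Bernoulli$(p_h)$ across slots and nodes, where $p_0=P_f<p_1=P_d$. Put $q_h=1-p_h$. An honest node reports $u_t=v_t$. A Byzantine reports
\begin{equation}\label{eq:causal}
u_t=f_t(v_1,\dots,v_t,\xi),
\end{equation}
where the functions $f_t$ are arbitrary. The private seed $\xi$ is independent of the hypothesis, the decisions and the other seeds. We call \eqref{eq:causal} a \emph{causal attack}. As in~\cite{KHBV}, all Byzantines use the same randomized rule, and each acts only on its own local decisions.

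Exchanging the names of the two symbols and of the two hypotheses maps $(P_f,P_d)$ to $(1-P_d,1-P_f)$. We therefore assume throughout, without loss of generality, that
\[
\sigma:=\frac{p_0+p_1}{2}\le\frac12 .
\]

For a binary word $w$ of length $|w|$, let $\mu_h(w)$ be its probability under i.i.d.\ Bernoulli$(p_h)$ sampling, and let $\Delta(w)=\mu_1(w)-\mu_0(w)$. The restrictions to words of length $t$ are written $\mu_h^t$ and $\Delta_t$. With $x^\pm=\max\{\pm x,0\}$, the total variation distance between $\mu_0^t$ and $\mu_1^t$ is
\[
d_t=\sum_{|w|=t}\Delta(w)^+=\sum_{|w|=t}\Delta(w)^- .
\]
Thus $d_0=0$, $d_1=p_1-p_0>0$, and $d_t$ is nondecreasing.

\subsection{Performance Criterion}
Let $Q_h$ be the law of a Byzantine's report word under $H_h$. The FC receives $N$ i.i.d.\ words with law
\[
\pi_h=(1-\alpha)\mu_h^T+\alpha Q_h .
\]
Following~\cite{KHBV}, we measure performance by the error exponent, as $N\to\infty$, of the optimal test between $\pi_0$ and $\pi_1$. This is the Chernoff information~\cite{Chernoff}
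\[
C=\sup_{0<s<1}\,-\ln\sum_u\pi_0(u)^s\pi_1(u)^{1-s}.
\]
The FC is \emph{blind} if $C=0$, that is, if $\pi_0=\pi_1$. With $K=\alpha/(1-\alpha)$, this condition reads
\begin{equation}\label{eq:blind}
K(Q_0-Q_1)=\Delta_T .
\end{equation}

It is useful to treat other right-hand sides as well. Define the \emph{cost} $c(\Gamma)$ of a signed measure $\Gamma$ on words of a given length as the least $K\ge0$ such that $\Gamma=K(Q_0-Q_1)$ for some causal attack. The cost is infinite if there is no such $K$. Every attack is a mixture of finitely many deterministic ones, so the differences $Q_0-Q_1$ form a convex polytope. The polytope contains zero, because an attack may ignore its input. Hence a finite cost is attained, every larger $K$ is also feasible, and
\begin{equation}\label{eq:subadd}
c\Big(\sum_i a_i\Gamma_i\Big)\le\sum_i a_i\,c(\Gamma_i)\qquad\text{for }a_i\ge0 .
\end{equation}
To realize \eqref{eq:subadd}, a Byzantine runs an optimal attack for $\Gamma_i$ with probability proportional to $a_ic(\Gamma_i)$.

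Blinding is therefore possible if and only if $\alpha\ge\alpha_{blind}(T)$, where
\[
\alpha_{blind}(T)=\frac{K_T}{1+K_T},\qquad K_T:=c(\Delta_T).
\]

\begin{lemma}\label{lem:basic}
We have $1=K_1\le K_2\le\cdots$. If $P_d+P_f=1$, then $K_T=1$ for all $T$. If every report may depend on all of $v_1,\dots,v_T$, then the critical fraction is $1/2$ for every sensor and every $T$.
\end{lemma}
\begin{proof}
For any attack, causal or not, the total variation distance between $Q_0$ and $Q_1$ is at most $d_T$. So \eqref{eq:blind} forces $K\ge1$.

A Byzantine that sees the whole word $v$ can send a sample of $\Delta_T^+/d_T$ if $\Delta(v)<0$, and a sample of $\Delta_T^-/d_T$ otherwise. The probability of $\{\Delta(v)<0\}$ under $H_0$ exceeds that under $H_1$ by $d_T$. Hence $Q_0-Q_1=\Delta_T$. This proves the last claim and also $K_1=1$.

Deleting the last report of a causal blinding attack gives $K_{T-1}\le K_T$. If $P_d+P_f=1$, flipping every decision gives $Q_h=\mu_{1-h}^T$, so $K_T=1$.
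\end{proof}

\section{Closed Form Expression for the Critical Power}
We bound $K_T$ from both sides using the sums
\begin{equation}\label{eq:U}
U_n=\sum_{t=1}^n\frac{d_t-d_{t-1}}{d_t}.
\end{equation}
The upper bound comes from a \emph{wait-and-test} attack. A Byzantine draws a prefix in advance and sends it regardless of its decisions. It then performs a single test on everything it has seen, and completes the word so as to support the hypothesis that the test rejects.

\begin{lemma}\label{lem:attack}
For every sensor and every $T$, we have $K_T\le U_T\le1+\ln(d_T/d_1)$.
\end{lemma}
\begin{proof}
We match the positive and negative parts of $\Delta_T$ within subtrees, as in optimal transport on a tree (see, e.g.,~\cite{Evans}). Since $\Delta(w)=\sum_x\Delta(wx)$, where $x$ ranges over single symbols, the number
\[
m(w)=\sum_x\Delta(wx)^+-\Delta(w)^+=\sum_x\Delta(wx)^--\Delta(w)^-
\]
is well defined and nonnegative. Moreover,
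\begin{equation}\label{eq:msum}
\sum_{|w|=t-1}m(w)=d_t-d_{t-1}.
\end{equation}

Define probability laws $\nu_w^+$ and $\nu_w^-$ on the length-$T$ extensions of $w$ by backward recursion. If $|w|=T$, both are the point mass at $w$. If $|w|<T$, set
\[
\big(\Delta(w)^\pm+m(w)\big)\,\nu_w^\pm=\sum_x\Delta(wx)^\pm\,\nu_{wx}^\pm ,
\]
choosing $\nu_w^\pm$ arbitrarily when its coefficient vanishes. Summing this identity over all $|w|<T$, the inner levels cancel, and the empty word has $\Delta=0$. We obtain $\sum_{|w|<T}m(w)\nu_w^\pm=\Delta_T^\pm$, and therefore
\begin{equation}\label{eq:decomp}
\Delta_T=\sum_{|w|<T}m(w)\,(\nu_w^+-\nu_w^-).
\end{equation}

For $|w|=t-1$, consider the following causal attack. Send $w$ in the first $t-1$ slots. In slot $t$, draw the rest of the word from $\nu_w^+$ if $\Delta(v_1\cdots v_t)<0$, and from $\nu_w^-$ otherwise. This attack has $Q_0-Q_1=d_t(\nu_w^+-\nu_w^-)$.

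Now choose $w$ at random with probability
\begin{equation}\label{eq:mix}
\frac{m(w)}{U_T\,d_{|w|+1}} .
\end{equation}
These probabilities sum to one by \eqref{eq:msum}. By \eqref{eq:decomp}, the resulting attack satisfies $U_T(Q_0-Q_1)=\Delta_T$.

Finally, the first term of $U_T$ is $1$, and $1-d_{t-1}/d_t\le\ln(d_t/d_{t-1})$ for $t\ge2$.
\end{proof}

For the lower bound, let
\[
T_0=\sup\{t\ge1:\ p_1q_1^{t-1}\ge p_0q_0^{t-1}\}.
\]
This is the longest window in which a single alarm is enough to make $H_1$ at least as likely as $H_0$ to have produced the word. If $p_0=0$, then $T_0=\infty$. Otherwise $q_1\ge p_0>0$, and
\begin{equation}\label{eq:AB}
T_0=1+\lfloor A/B\rfloor,\qquad A=\ln\frac{p_1}{p_0},\qquad B=\ln\frac{q_0}{q_1}.
\end{equation}
Since $p_1q_1-p_0q_0=d_1(1-2\sigma)\ge0$, we have $A\ge B$. Thus $T_0\ge2$ for every sensor.

Let $\tau(u)$ be the position of the first $1$ in $u$, with $\tau(u)=\infty$ if there is none. For $n\le T$, define the \emph{first-alarm score}
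\[
g_n(u)=\begin{cases}1/d_{\tau(u)},&\tau(u)\le n,\\ 0,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:score}
Let $1\le n\le\min\{T,T_0\}$. Then $d_t=q_0^t-q_1^t$ for $t\le n$, and every causal attack satisfies
\[
\sum_u g_n(u)\Delta_T(u)=U_n,\qquad \sum_u g_n(u)\big(Q_0(u)-Q_1(u)\big)\le1 .
\]
\end{lemma}
\begin{proof}
Let $1\le t\le n$. Every word $v\ne0^t$ of length $t$ has $\Delta(v)\ge0$. This is clear if $p_0=0$. Otherwise it follows from $\ln(\mu_1(v)/\mu_0(v))\ge A-(t-1)B\ge0$. Hence $d_t=-\Delta(0^t)=q_0^t-q_1^t$, and
\[
\Delta(0^{t-1}1)=\Delta(0^{t-1})-\Delta(0^t)=d_t-d_{t-1}.
\]
This proves the equality.

By causality, the probability over the seed that a Byzantine's first alarm falls in slot $t$ depends only on its first $t$ decisions $v$. Call this probability $a_t(v)$. Then
\[
Q_0(\tau=t)-Q_1(\tau=t)=-\sum_{|v|=t}\Delta(v)\,a_t(v)\le d_t\,a_t(0^t).
\]
Divide by $d_t$ and sum over $t\le n$. The numbers $a_t(0^t)$ are probabilities of disjoint events for the single input $0^T$, so their sum is at most $1$.
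\end{proof}

\begin{theorem}\label{th:exact}
For every one-bit sensor and every $T$,
\[
U_{\min\{T,T_0\}}\le K_T\le U_T .
\]
In particular, if $T\le T_0$, then
\begin{equation}\label{eq:exact}
K_T=\sum_{t=1}^T\frac{P_d(1-P_d)^{t-1}-P_f(1-P_f)^{t-1}}{(1-P_f)^t-(1-P_d)^t},
\end{equation}
and the wait-and-test attack with weights \eqref{eq:mix} blinds the FC with the smallest possible fraction of Byzantines.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:attack}. For the lower bound, take $n=\min\{T,T_0\}$ and sum both sides of \eqref{eq:blind} against $g_n$. Lemma~\ref{lem:score} gives $K\ge U_n$. Substituting $d_t=q_0^t-q_1^t$ into \eqref{eq:U} gives \eqref{eq:exact}.
\end{proof}

A second report already moves the threshold for every asymmetric sensor.

\begin{corollary}\label{cor:two}
For every one-bit sensor, with $\varepsilon=|1-P_d-P_f|$,
\[
\alpha_{blind}(2)=\frac{1+2\varepsilon}{2+3\varepsilon}.
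\]
For each $T\ge2$, we have $\alpha_{blind}(T)=1/2$ if and only if $P_d+P_f=1$.
\end{corollary}
\begin{proof}
We have $T_0\ge2$ and $d_2=d_1(q_0+q_1)=d_1(1+\varepsilon)$. Hence $K_2=1+\varepsilon/(1+\varepsilon)$. The second claim now follows from Lemma~\ref{lem:basic}.
\end{proof}

The score also gives a detector. It needs only one number about the attack, namely the mean score $\mathbb E_0g_n=\sum_u\pi_0(u)g_n(u)$ when the signal is absent.

\begin{corollary}\label{cor:test}
Let $n=\min\{T,T_0\}$ and suppose that $\eta:=(1-\alpha)U_n-\alpha>0$. For $T\le T_0$, this is exactly the condition $\alpha<\alpha_{blind}(T)$. Let the FC decide $H_1$ when the average of $g_n$ over the nodes exceeds $\mathbb E_0g_n+\eta/2$. Under every causal attack, both error probabilities are at most $\exp(-Nd_1^2\eta^2/2)$. In particular, $C\ge d_1^2\eta^2/2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:score}, the mean score under $H_1$ exceeds that under $H_0$ by at least $\eta$. The scores are i.i.d.\ and lie in $[0,1/d_1]$. Hoeffding's inequality~\cite{Hoeffding} bounds the probability of a one-sided deviation of $\eta/2$ by $\exp(-2Nd_1^2(\eta/2)^2)$.
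\end{proof}

\section{Asymptotic Analysis of the Critical Power}

\subsection{Largest Critical Power for a Given Window}
Write $\mathcal H_n=1+\frac12+\dots+\frac1n$.

\begin{lemma}\label{lem:incr}
For every one-bit sensor and every $t\ge1$, we have $d_t-d_{t-1}\le d_t/t$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:incr}.
\end{proof}

\begin{theorem}\label{th:harmonic}
For every $T\ge1$,
\[
\sup_{P_f<P_d}\alpha_{blind}(T)=\frac{\mathcal H_T}{1+\mathcal H_T}.
\]
The supremum is approached when $P_f=0$ and $P_d\to0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:attack} and~\ref{lem:incr} give $K_T\le\mathcal H_T$. If $P_f=0$, then \eqref{eq:exact} holds for all $T$, and its $t$-th term tends to $1/t$ as $P_d\to0$.
\end{proof}

Thus, for every $\alpha<1$, there are a one-bit sensor and a finite window for which no causal attack blinds the FC.

\subsection{Arbitrary Sensors and Windows}
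Beyond $T_0$, the wait-and-test attack can be wasteful, because each Byzantine tests only once. For example, if $P_d+P_f=1$ and $P_f>0$, then $U_3>1=K_3$. For weak sensors and long windows we need a second attack, which keeps using fresh decisions.

\begin{lemma}\label{lem:long}
If $p_0>0$, then $K_T\le A/B$ for all $T$. If $p_1\le2p_0$, then $K_T\le\ln(1/\sigma)+6$ for all $T$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:long}.
\end{proof}

\begin{theorem}\label{th:log}
For every one-bit sensor and every $T\ge1$,
\[
\ln\min\{T,1/\sigma\}-1\ \le\ K_T\ \le\ \ln\min\{T,1/\sigma\}+6 .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Theorem~\ref{th:harmonic} gives $K_T\le1+\ln T$. It remains to show $K_T\le\ln(1/\sigma)+6$. If $p_1\le2p_0$, this is Lemma~\ref{lem:long}. Otherwise $d_1>2\sigma/3$, and Lemma~\ref{lem:attack} gives $K_T\le1+\ln(3/2)+\ln(1/\sigma)$.

\emph{Lower bound.} Put
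\[
D_t=q_0^t-q_1^t=t\int_{p_0}^{p_1}(1-p)^{t-1}\,dp .
\]
For $t\ge2$, both $1-p$ and $(1-p)^{t-2}$ are nonincreasing, and the average of $1-p$ over $[p_0,p_1]$ is $1-\sigma$. Chebyshev's integral inequality therefore gives $D_t/t\ge(1-\sigma)D_{t-1}/(t-1)$. For $2\le t\le1/\sigma$, it follows that
\[
\frac{D_t-D_{t-1}}{D_t}\ \ge\ \frac{1-t\sigma}{t(1-\sigma)}\ \ge\ \frac1t-\sigma\ \ge\ 0 .
\]
Since $D_t-D_{t-1}=p_1q_1^{t-1}-p_0q_0^{t-1}$, this shows $T_0\ge\lfloor1/\sigma\rfloor$. Hence $d_t=D_t$ for $t\le n:=\min\{T,\lfloor1/\sigma\rfloor\}$. By Theorem~\ref{th:exact},
\[
K_T\ge U_n\ge\mathcal H_n-n\sigma\ge\ln(n+1)-1\ge\ln\min\{T,1/\sigma\}-1 .\qedhere
\]
\end{proof}

Up to the additive constant, the quality $P_d-P_f$ of the sensor plays no role. What matters is how rarely it raises an alarm. Along a sequence of systems, $\alpha_{blind}\to1$ if and only if $T\to\infty$ and $\sigma\to0$. In that case,
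\[
1-\alpha_{blind}(T)\sim\frac{1}{\ln\min\{T,1/\sigma\}} .
\]

\subsection{Larger Alphabets}
The need for a Byzantine majority is not special to one-bit sensors.

\begin{theorem}\label{th:general}
Let the local decisions and the reports take values in the same finite alphabet, and let the decisions have single-symbol laws $\mu_0\ne\mu_1$. Then $1\le K_T\le1+\ln T$. Moreover, $K_T=1$ for all $T$ if and only if some channel $W$ satisfies $\mu_0W=\mu_1$ and $\mu_1W=\mu_0$.
\end{theorem}
\begin{proof}
The proofs of $K_T\ge1$ and of Lemma~\ref{lem:attack} do not use the size of the alphabet, and $d_T\le Td_1$. This gives the bounds. If $W$ exists, applying it in every slot gives $K_T=1$.

Conversely, suppose $Q_0-Q_1=\Delta_T$. Then $Q_0$ and $\mu_1^T$ both dominate the measure $\Delta_T^+$, which has mass $d_T$. So they are within $1-d_T$ of each other in total variation. The same holds for $Q_1$ and $\mu_0^T$, using $\Delta_T^-$. The first report is produced from $v_1$ by some channel $W_T$. Hence $\mu_hW_T$ is within $1-d_T$ of $\mu_{1-h}$ for $h=0,1$. Since $d_T\to1$, any limit point of $(W_T)$ is the required channel.
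\end{proof}

\subsection{Illustrative Examples}
Let $P_f=0$, $P_d=1/2$ and $T=2$. Corollary~\ref{cor:two} gives $\alpha_{blind}=4/7$. The wait-and-test attack mixes two rules.
\begin{itemize}
\item With probability $3/4$: if $v_1=0$, send $1$ followed by a fair coin flip, and otherwise send $00$.
\item With probability $1/4$: send $0$, and then send $1$ if and only if $v_1=v_2=0$.
\end{itemize}
On the words $(00,01,10,11)$, this gives
\[
Q_0=\left(0,\tfrac14,\tfrac38,\tfrac38\right),\qquad Q_1=\left(\tfrac9{16},\tfrac1{16},\tfrac3{16},\tfrac3{16}\right).
\]
At $\alpha=4/7$ we get $\pi_0=\pi_1=(\frac37,\frac17,\frac3{14},\frac3{14})$. For longer windows, the same sensor has $K_T=\sum_{t\le T}1/(2^t-1)$.

Table~\ref{tab} lists further values. Its first row is the sensor used in the numerical examples of~\cite{KHBV}, which lies on the exceptional line $P_d+P_f=1$.

\begin{table}[h]
\centering
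\caption{Critical fraction $\alpha_{blind}(T)$, rounded to three decimals}
\label{tab}
\begin{tabular}{l|ccccc}
$(P_f,P_d)$ & $T=1$ & $T=2$ & $T=3$ & $T=5$ & $T=10$\\ \hline
$(0.4,\,0.6)$ & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
$(0,\,0.5)$, where $T_0=\infty$ & 0.500 & 0.571 & 0.596 & 0.612 & 0.616\\
$(0.001,\,0.1)$, where $T_0=45$ & 0.500 & 0.596 & 0.639 & 0.682 & 0.721\\ \hline
Supremum over one-bit sensors & 0.500 & 0.600 & 0.647 & 0.695 & 0.745
\end{tabular}
\end{table}

\section{Discussion and Future Work}
Against independent Byzantines, the timing of the reports affects resilience. The same $T$ bits can be neutralized by half of the network when they are sent together, but can require nearly $\mathcal H_T$ Byzantines per honest node when they are sent one at a time.

Our lower bounds depend on the information structure of~\cite{KHBV}. Byzantines that learn the hypothesis, for instance by pooling their data, fall under~\cite{Marano}. Byzantines that can also use their unquantized observations still obey our upper bounds, but may beat the lower bounds. Also, $C$ is the exponent of a test matched to the attack. Corollary~\ref{cor:test} reduces the required knowledge of the attack to one mean value, but does not remove it.

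Two problems remain open. For asymmetric sensors with $T>T_0$, the ratio $K_T$ is the value of a finite linear program, which we have bounded but not solved. Below the critical fraction, we have not identified the causal attack that minimizes the Chernoff information.

\appendices
\section{Proof of Lemma~\ref{lem:incr}}
\label{app:incr}
The case $t=1$ is an equality. Let $t\ge2$ and $n=t-1$. By continuity, we may assume $0<p_0<p_1<1$. The likelihood ratio increases with the number of ones. So, for some $j\in\{0,\dots,n\}$, the event $\{\Delta_t>0\}$ consists of the words with more than $j$ ones.

Let $F_i$ be the probability of this event when the coordinates are independent, $i$ of them are Bernoulli$(p_1)$, and the rest are Bernoulli$(p_0)$. Put $I_i=F_{i+1}-F_i$. Then
\begin{equation}\label{eq:Isum}
d_t=F_t-F_0=\sum_{i=0}^nI_i .
\end{equation}
Each of $F_t-F_1$ and $F_{t-1}-F_0$ compares two product laws that differ in only $t-1$ coordinates, so each is at most $d_{t-1}$. Therefore
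\begin{equation}\label{eq:ends}
d_t-d_{t-1}\le\min\{I_0,I_n\}.
\end{equation}

One coordinate affects the event only when the other $n$ coordinates contain exactly $j$ ones. Let $\mathcal W$ be the set of words of length $n$ with $j$ ones. For any $J\subseteq\{1,\dots,n\}$ of size $i$,
\[
I_i=d_1\sum_{w\in\mathcal W}\ \prod_{r\in J}\mu_1(w_r)\prod_{r\notin J}\mu_0(w_r).
\]
Average over all such $J$, and apply the arithmetic--geometric mean inequality for each $w$. Every index $r$ belongs to a fraction $i/n$ of the sets $J$, so
\[
I_i\ \ge\ d_1\sum_{w\in\mathcal W}\mu_1(w)^{i/n}\mu_0(w)^{1-i/n}=I_n^{i/n}I_0^{1-i/n}\ \ge\ \min\{I_0,I_n\}.
\]
The equality holds because $\mu_0$ and $\mu_1$ are each constant on $\mathcal W$. Now \eqref{eq:Isum} and \eqref{eq:ends} give $d_t\ge t(d_t-d_{t-1})$.

\section{Proof of Lemma~\ref{lem:long}}
\label{app:long}
In both parts of the lemma $p_0>0$. Hence all words have positive probability under both hypotheses, and $A\ge B>0$ in \eqref{eq:AB}.

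\subsection{Two Tools}
The first tool is a standard fact from the comparison of experiments~\cite{Blackwell}. It is also the basis for reducing differentially private mechanisms to randomized response~\cite{Kairouz}.

\begin{lemma}\label{lem:sim}
Let a bit $Z$ have a law $z_h$ of full support under $H_h$, with
\[
a:=\frac{z_0(1)}{z_1(1)}<1<b:=\frac{z_0(0)}{z_1(0)} .
\]
If $r_0,r_1$ are laws on a finite set and $a\,r_1\le r_0\le b\,r_1$, then one channel applied to $Z$ has output law $r_h$ under $H_h$ for both $h$.
\end{lemma}
\begin{proof}
Take $W(\cdot|0)=(r_0-ar_1)/(1-a)$ and $W(\cdot|1)=(br_1-r_0)/(b-1)$. Both are probability laws. The claim follows by substituting $z_1(0)=(1-a)/(b-a)$, $z_1(1)=(b-1)/(b-a)$, $z_0(0)=bz_1(0)$ and $z_0(1)=az_1(1)$.
\end{proof}

The second tool is a pair of target laws for the Byzantine reports. For real $k\ge1$, define the following mixtures of the two i.i.d.\ processes:
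\[
R_0=\frac{(k+1)\mu_1+(k-1)\mu_0}{2k},\qquad R_1=\frac{(k-1)\mu_1+(k+1)\mu_0}{2k}.
\]
They satisfy
\begin{equation}\label{eq:Rdiff}
k(R_0-R_1)=\Delta .
\end{equation}
Let $\lambda(w)=\ln(\mu_1(w)/\mu_0(w))$. Then $\ln(R_0(w)/R_1(w))=\psi(\lambda(w))$, where
\[
\psi(x)=\ln\frac{(k+1)e^x+k-1}{(k-1)e^x+k+1},\qquad
0<\psi'(x)=\frac{2k}{(k^2-1)\cosh x+k^2+1}\le\frac1k .
\]
Write $R_h(w|u)=R_h(uw)/R_h(u)$. Since $\lambda(uw)=\lambda(u)+\lambda(w)$, all words $u,w$ satisfy
\begin{equation}\label{eq:contract}
\left|\ln\frac{R_0(w|u)}{R_1(w|u)}\right|\le\frac{|\lambda(w)|}{k}.
\end{equation}

\subsection{The Bound $K_T\le A/B$}
Take $k=A/B$. A single symbol has $|\lambda|\le A$, so for one-symbol words $w$ the right side of \eqref{eq:contract} is at most $B$. The bit $Z=v_t$ has $b=e^B$ and $a=e^{-A}\le e^{-B}$. By Lemma~\ref{lem:sim}, a Byzantine that has sent $u$ can use the fresh decision $v_t$ to draw its next report with law $R_h(\cdot|u)$ under $H_h$. This causal attack has $Q_h=R_h$, and \eqref{eq:Rdiff} gives $K_T\le A/B$.

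\subsection{Choice of Parameters}
From now on, assume $p_1\le2p_0$. Let $L=\lceil A/B\rceil$. If $L\le6$, then $K_T\le6$ and we are done. So let $L\ge7$, and set
\[
M=\lceil L/4\rceil,\qquad k=L/M .
\]
We have $M\le L/3$: this is immediate for $L=7,8$, and follows from $M\le(L+3)/4$ for $L\ge9$. Next, $A\le d_1/p_0$ and $B\ge d_1/q_0$ give $A/B\le1/p_0-1$, so $p_0L\le1$. Together with $2\sigma\le3p_0$, these facts yield
\begin{equation}\label{eq:params}
M\ge2,\qquad 3\le k\le4,\qquad p_0L\le1,\qquad 2\sigma M\le1 .
\end{equation}

Cut the decisions into consecutive blocks of length $M$. Let $Z_j=1$ if block $j$ contains a $1$, and $Z_j=0$ otherwise. In the notation of Lemma~\ref{lem:sim}, this bit has $b=(q_0/q_1)^M=e^{MB}$. Also $q_0^M+q_1^M\ge2-2\sigma M\ge1$ and $q_0^M>q_1^M$. Therefore $q_0^M(1-q_0^M)\le q_1^M(1-q_1^M)$, which means
\[
a=\frac{1-q_0^M}{1-q_1^M}\le e^{-MB}.
\]
Hence $Z_j$ can simulate any pair of laws whose log-ratio is at most $MB$ in absolute value.

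\subsection{An Attack with a Head Start}
Parse the \emph{report} sequence into phrases. A phrase ends at every position that carries a $1$ or is a multiple of $L$. A phrase $w$ has at most $L$ zeros and at most one $1$, so $-LB\le\lambda(w)\le A\le LB$.

After a word $u$ made of complete phrases, the possible next phrases form a finite, exhaustive, prefix-free set. Thus $R_0(\cdot|u)$ and $R_1(\cdot|u)$ are probability laws on this set. By \eqref{eq:contract}, their log-ratio is at most $LB/k=MB$ in absolute value. So the $j$-th phrase can be drawn from $Z_j$ by Lemma~\ref{lem:sim}. The $Z_j$ are independent under each hypothesis. This \emph{ideal procedure} therefore produces a report sequence with law $R_h$ under $H_h$.

The ideal procedure may need a block before that block has been observed. To control this, put $\ell=M-1$, and temporarily let report $t$ depend on $v_1,\dots,v_{t+\ell}$. Let $c_\ell$ be the cost with this head start. It satisfies \eqref{eq:subadd} for the same reason as $c$. We claim that
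\begin{equation}\label{eq:six}
\gamma_n:=c_\ell(\Delta_n)\le6\qquad\text{for all }n\ge1 .
\end{equation}

Suppose the word $u$ sent so far consists of $j$ complete phrases. The next phrase starts in slot $|u|+1$, when $|u|+M$ decisions are available. So $Z_{j+1}$ is available if $jM\le|u|$. Call $u$ \emph{stalled} if it consists of $j$ complete phrases with $jM>|u|$, and no proper prefix has this property. The stalled words are nonempty and form a prefix-free set $\mathcal S$.

For horizon $n$, run the ideal procedure, truncating the last phrase at position $n$. If a stalled word of length less than $n$ has been sent, stop the procedure and fill the remaining slots with i.i.d.\ Bernoulli$(p_1)$ bits drawn from the seed. This is a valid attack with head start $\ell$. Its output laws are
\[
Q_h(x)=\begin{cases}R_h(u)\,\mu_1(y),&\text{if }x=uy\text{ with }u\in\mathcal S,\ |u|<n,\\ R_h(x),&\text{otherwise.}\end{cases}
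\]
Combine \eqref{eq:Rdiff} with the identity
\begin{equation}\label{eq:split}
\Delta(uy)=\Delta(u)\mu_1(y)+\mu_0(u)\Delta(y).
\end{equation}
Writing $e_u$ for the point mass at $u$, we obtain
\[
\Delta_n=k(Q_0-Q_1)+\sum_{u\in\mathcal S,\ |u|<n}\mu_0(u)\;e_u\otimes\Delta_{n-|u|}.
\]
The residual terms are shorter copies of the original problem. A Byzantine can send $u$ and then run an attack for horizon $n-|u|$, so $c_\ell(e_u\otimes\Delta_{n-|u|})\le\gamma_{n-|u|}$. By \eqref{eq:subadd},
\begin{equation}\label{eq:rec}
\gamma_n\le k+\beta\max_{1\le i<n}\gamma_i,\qquad \beta:=\sum_{u\in\mathcal S}\mu_0(u),
\end{equation}
where the maximum is zero for $n=1$.

It remains to bound $\beta$. Let $S_s$ be the number of ones among the first $s$ symbols of a sequence. A stalled word of length $s$ has $j$ phrases with $s/M<j\le S_s+s/L$. Hence $S_s/s>(k-1)/L$. Under $\mu_0$, the averages $S_s/s$ form a nonnegative reverse martingale with mean $p_0$. Doob's maximal inequality~\cite{Durrett} then gives $\Pr(\sup_sS_s/s>\theta)\le p_0/\theta$ for every $\theta>0$. Since $\mathcal S$ is prefix-free, \eqref{eq:params} gives
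\[
\beta\le\frac{p_0L}{k-1}\le\frac1{k-1}.
\]
Induction on $n$ in \eqref{eq:rec} now yields
\[
\gamma_n\le\frac{k}{1-\beta}\le\frac{k(k-1)}{k-2}\le6 .
\]
The last inequality is equivalent to $(k-3)(k-4)\le0$. This proves \eqref{eq:six}.

\subsection{Removing the Head Start}
Since $K_T$ is nondecreasing, we may assume $T>\ell$. By \eqref{eq:split},
\[
\Delta_T=\Delta_\ell\otimes\mu_1^{T-\ell}+\mu_0^\ell\otimes\Delta_{T-\ell}.
\]

The first term has causal cost at most $K_\ell$. To realize it, run an optimal attack for $\ell$ slots and pad the word with Bernoulli$(p_1)$ bits from the seed. By Theorem~\ref{th:harmonic}, $K_\ell\le\mathcal H_\ell$.

The second term has causal cost at most $\gamma_{T-\ell}\le6$. To realize it, send $\ell$ Bernoulli$(p_0)$ bits from the seed while storing the decisions, and then run an optimal attack with head start $\ell$. Its $t$-th report is due in slot $t+\ell$, when $v_1,\dots,v_{t+\ell}$ are known.

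Finally, convexity of $1/x$ and \eqref{eq:params} give
\[
\mathcal H_\ell\le\int_{1/2}^{\ell+1/2}\frac{dx}{x}=\ln(2M-1)\le\ln\frac1\sigma .
\]
By \eqref{eq:subadd}, $K_T\le\ln(1/\sigma)+6$, as claimed.

\end{document}
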